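# GreenPrint: Elastic Shape Matching with Worst-Case Optimal Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast retrieval of deformable 3D shapes relies on descriptors compared in the Euclidean norm, whereas similarity is naturally measured by a nonconvex elastic energy. We determine how well the former can represent the latter. We consider bodies registered to a common template with $m$ parts. Their distance is an as-rigid-as-possible cost in which each part is rotated, and differences between rotations are penalized with arbitrary nonnegative weights. We construct a closed-form descriptor, GreenPrint, whose distortion is $O(\sqrt{\log m})$ for every template and all bodies, and $O(1)$ when the coupling graph is a forest. It gives retrieval with these approximation factors in time sublinear in the size of the database. For general coupling graphs the bound is tight in two senses. Every Euclidean descriptor has distortion $\Omega(\sqrt{\log m})$ on some template. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time retrieval algorithm loses the same factor in the worst case, even on a database of two bodies.

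## 1. Introduction

Matching a deformable shape against a large database is a basic task in vision and graphics. One approach bends the query onto each stored shape and measures the cost. This requires a nonconvex optimization for every item. The other approach computes one vector per shape and runs a Euclidean search. BodyPrint, by Wang *et al.* [22], is an example of the second kind. It fits a deformable template to each scan and learns a Mahalanobis metric on the shape parameters. Its success suggests a general question: how much of the pairwise deformation cost can survive in vectors that are computed separately for each body?

We answer this question for a standard elastic cost. A body consists of $m$ parts, such as bones or triangles, in known correspondence with a template. To match two bodies we rotate each part. We pay for the remaining mismatch and for disagreement between the rotations of coupled parts. Stiff couplings make distant parts interact, and the range of the interaction depends on the bodies themselves. Thin parts add a second difficulty, because they barely constrain rotation about their own axis.

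Our results are as follows.

- **A descriptor.** GreenPrint is computable in polynomial time and has distortion $O(\sqrt{\log m})$, with no assumption on the coupling graph, its weights, or the sizes and ranks of the parts. The distortion is constant on forests, such as kinematic skeletons. It is also constant when stiffness is bounded relative to the thickness of the parts (Theorem 1).
- **An index.** The same approximation factors are achieved by retrieval with sublinear, or even polylogarithmic, dependence of the query time on the database size (Corollary 1).
- **Matching lower bounds.** For general coupling graphs, no Euclidean descriptor does better by more than a constant factor (Theorem 2). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither does any polynomial-time algorithm (Theorem 3).

Under this complexity assumption, an index of descriptors therefore has the same worst-case accuracy, up to a constant, as the best efficient comparison of the query with every stored body. The factor $\sqrt{\log m}$ comes from topology: a loop of rotations making one full turn cannot be contracted.

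## 2. Related Work

Our distance is the as-rigid-as-possible energy [21] with a smoothness term on the rotations, as used by Levi and Gotsman [14]. It also has the form of the fitting objective of SCAPE [3] and of Eq. (1) in [22], with the local matrices restricted to rotations.

Spectral descriptors [17] and rotation-invariant mesh coordinates [15] provide invariance, but we know of no distortion guarantee for them with respect to this energy. Relative frames of adjacent parts do not suffice. On a sufficiently stiff chain of equal parts, flipping one part changes these frames by $\Theta(1)$, and slowly twisting the whole chain changes them by $\Theta(m^{-1/2})$. The corresponding elastic distances are $\Theta(1)$ and $\Theta(m^{1/2})$.

The closest guarantees concern a single rigid part. Derksen [6] and Blum-Smith *et al.* [5] embed Procrustes distances with constant distortion. This covers the two limits of zero and infinite coupling, and we use their construction as a building block. Search methods for product metrics, surveyed in [2], require a distance that decouples over parts. We are not aware of an earlier sublinear retrieval guarantee for arbitrary couplings.

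Several of our tools are borrowed. The weights in our descriptor come from Kron reduction of a network [7]. We use the semidefinite description of the convex hull of $SO(3)$ [19]. Our rounding adapts the averaged projection idea of Hardt and Lin [10], and on trees it is in the spirit of Matoušek's extension theorem [16]. The lower bounds combine the logarithmic energy of a vortex [12, 18] with the code quotients of Khot and Naor [13] and the hardness of linear equations [11].

## 3. Elastic Distance for Body Shape Matching

A *template* is a set $V$ of $m\ge2$ parts with symmetric weights $w_{uv}\ge0$. The pairs of positive weight form its *coupling graph*. A *body* is a tuple $x=(X_v)_{v\in V}$ with $X_v\in\mathbb R^{3\times k_v}$. For example, the columns of $X_v$ may be the edge vectors of part $v$. Unmarked norms are Euclidean or Frobenius norms. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

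For a vector-valued function $f$ on $V$, put $\mathcal E(f)=\sum_{\{u,v\}}w_{uv}\|f_u-f_v\|^2=\langle f,Lf\rangle$, where $L$ is the graph Laplacian. For $R\in SO(3)^V$, write $Rx=(R_vX_v)_v$. The *elastic distance* is given by

$$d(x,y)^2=\min_{R\in SO(3)^V}\ \|Rx-y\|^2+\mathcal E(R).\tag{1}$$

It ignores global rotations and the articulation of free joints, and it charges for all other bending. The uncoupled distance is $d_0(x,y)=\min_R\|Rx-y\|\le d(x,y)$.

Let $\sigma_1\ge\sigma_2\ge\sigma_3$ denote singular values, padded with zeros. For $R,S\in SO(3)$ we have $(R-S)^T(R-S)=\frac12\|R-S\|^2(I-aa^T)$, where $a$ is the axis of $S^{-1}R$. Hence

$$\|(R-S)X\|^2\ge\tfrac12\sigma_2(X)^2\|R-S\|^2.\tag{2}$$

The *stiffness ratio* $\Lambda(x)$ is the least $\Lambda\ge 0$ such that $\sum_vw_{uv}\le\Lambda\sigma_2(X_u)^2$ for all $u$. It is infinite if no such number exists.

Squared distances add over the components of the coupling graph. We build the descriptor on each component separately, so Section 4 and its proofs may assume that the graph is connected.

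## 4. GreenPrint Descriptor for Fast Matching

### 4.1. Construction

We compose three maps.

**Pairing.** For $x\ne0$, let $\mu_v=\|X_v\|^2$ and $M=\operatorname{diag}(\mu)$. Define the Green matrix $G$ and two rescalings of it:

$$G=(L+M)^{-1},\qquad p_{uv}=G_{uv}\mu_v,\qquad c_{uv}=\mu_uG_{uv}\mu_v.$$

The entries of $G$ are positive, and $G\mu=\mathbf 1$. Thus $p$ is stochastic, and $c$ is symmetric with row sums $\mu_u$. The function $g=pf$ minimizes $\sum_u\mu_u\|g_u-f_u\|^2+\mathcal E(g)$. The minimum is $\langle f,(M-MGM)f\rangle$, which is the middle term in

$$\mathcal E(pf)\le\tfrac12\sum_{u,v}c_{uv}\|f_u-f_v\|^2\le\mathcal E(f).\tag{3}$$

Put $\bar X_v=X_v/\|X_v\|$, with $\bar X_v=0$ if $X_v=0$. The body $\mathcal Px$ has the same template as $x$ and wider parts. Its part $u$ is the horizontal concatenation

$$(\mathcal Px)_u=\Big(\sqrt{c_{uv}}\,[\bar X_u,\ \bar X_v]\Big)_{v\in V}.$$

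For $x=0$ we set $c=0$ and $\mathcal Px=0$.

**Truncation.** The map $\mathcal T$ replaces the singular values $(\sigma_1,\sigma_2,\sigma_3)$ of each part by $(\sigma_2,\sigma_2,\sigma_3)$ and keeps the singular vectors.

**Removing rotations.** Following [5, 6], the map $\varphi$ sends each part $X$ to $(|X|,\omega(X))$. Here $|X|=(X^TX)^{1/2}$, and $\omega(X)$ is the exterior product of the three rows of $X$ divided by $\sigma_1\sigma_2$. We set $\omega(X)=0$ if $X$ has rank below three.

> **Algorithm 1.** GreenPrint
>
> **Input:** a template and a body $x$.
> 1. Compute $x_1=\mathcal Px$.
> 2. Compute $x_2=\mathcal P\mathcal Tx_1$, using the Green matrix of $\mathcal Tx_1$.
>
> **Output:** $\Phi(x)=(\varphi(x_1),\varphi(x_2))$.

The first pairing compares parts over the range at which the body resists bending. The second compares them over the range at which it resists twisting, which can be much longer.

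**Lemma 1.** *For all bodies $x,y$ and all $R\in SO(3)^V$:*

*(a) $\|\varphi(x)-\varphi(y)\|\asymp d_0(x,y)$.*

*(b) $\|\mathcal Tx-\mathcal Ty\|\le3\|x-y\|$ and $\mathcal T(Rx)=R\,\mathcal Tx$.*

*(c) $\|\mathcal Px-\mathcal Py\|\le5\|x-y\|$, and*

$$\|R\,\mathcal Px-\mathcal P(Rx)\|^2=H(x,R):=\sum_{u,v}c_{uv}\|(R_u-R_v)\bar X_v\|^2\le2\mathcal E(R).$$

The proof is in Supplement A. Applying (b) and (c) with an optimal $R$ in Eq. (1) shows that $\mathcal T$ and $\mathcal P$ increase $d$ by at most a constant factor. Since $d_0\le d$, part (a) gives

$$\|\Phi(x)-\Phi(y)\|\lesssim d(x,y).\tag{4}$$

### 4.2. From Descriptors to Alignments

For the converse we first construct a relaxed alignment. Let $R(q)$ be the rotation given by a unit quaternion $q\in\mathbb R^4$. Then

$$\|R(q)-R(s)\|^2=8(1-\langle q,s\rangle^2)=4\|qq^T-ss^T\|^2.\tag{5}$$

Regard the columns $\xi_i$ of $X$ and $\eta_i$ of $Y$ as imaginary quaternions. Define a positive semidefinite $4\times4$ matrix by

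$$q^TA(X,Y)q=\sum_i|q\xi_i-\eta_iq|^2.$$

For unit $q$, this equals $\|R(q)X-Y\|^2$. Let $\mathcal D$ be the set of positive semidefinite $4\times4$ matrices of trace one, and put

$$d_*(x,y)^2=\min_{\rho\in\mathcal D^V}\ \sum_v\operatorname{tr}\big(A(X_v,Y_v)\rho_v\big)+4\mathcal E(\rho).$$

Diagonalizing $\rho_v$ expresses each trace as a mean of $\|RX_v-Y_v\|^2$ over random rotations. Minkowski's inequality therefore gives

$$|d_*(x,y)-d_*(x,y')|\le\|y-y'\|.\tag{6}$$

#### 4.2.1 Balanced Case

Call a body *balanced* if $\sigma_1=\sigma_2$ in each part. By Eq. (2), a nonzero balanced part determines its rotation stably. In this case one pairing is enough.

**Lemma 2.** *If $x$ is balanced, then $d_*(x,y)\lesssim d_0(\mathcal Px,\mathcal Py)$ for every $y$.*

#### 4.2.2 General Case

A thin part determines an axis but may leave the twist about it undetermined. We take the missing twist from an alignment of the truncated bodies.

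**Lemma 3.** *For all $x,y$,*

$$d_*(x,y)\lesssim d_0(\mathcal Px,\mathcal Py)+d_*(\mathcal{TP}x,\mathcal{TP}y).$$

Both lemmas are proved in Supplement B. Since $\mathcal{TP}x$ is balanced, they combine with Lemma 1(a) to give

$$d_*(x,y)\lesssim\|\Phi(x)-\Phi(y)\|.\tag{7}$$

### 4.3. Distortion and Retrieval

It remains to round the relaxed alignment to rotations. Put $D(x)=1$ if the coupling graph is a forest, and otherwise put

$$D(x)=\sqrt{\log\big(2+\min\{m,\Lambda(x)\}\big)}.$$

**Lemma 4.** *For all $x,y$, we have $d(x,y)\lesssim D(x)\,d_*(x,y)$.*

The proof is in Supplement C. Together with Eqs. (4) and (7), it proves our main upper bound.

**Theorem 1.** *For every template and all bodies $x,y$,*

$$\|\Phi(x)-\Phi(y)\|\ \lesssim\ d(x,y)\ \lesssim\ D(x)\,\|\Phi(x)-\Phi(y)\|.$$

*In particular, the distortion is always $O(\sqrt{\log m})$, and it is $O(1)$ on forests.*

**Corollary 1.** *Let $n$ bodies share a template. Each of the following indexes can be built in polynomial time and answers any given query $x$ with probability at least $2/3$. Factors polynomial in $\log n$ and in the size of one body are suppressed.*

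*(a) An index with space $n^{O(1)}$ and query time $O(1)$ that returns an $O(D(x))$-approximate nearest body under $d$.*

*(b) For fixed $0<\eta<1$, an index with space $n^{1+\eta}$ and query time $n^\eta$ that returns an $O(D(x)/\sqrt\eta)$-approximate nearest body.*

*Proof.* Euclidean indexes with these costs achieve factors $2$ and $O(1/\sqrt\eta)$, respectively [1, 9]. Apply them to the descriptors and use Theorem 1. ∎

### 4.4. Remark on Computation

The descriptor has polynomial length. It uses matrix inversion, square roots, and singular value decompositions of matrices with three rows. It does not depend on the database, so new bodies never invalidate stored descriptors.

For rational input, polynomially many bits of precision suffice, because all three maps are Lipschitz and nonzero distances are at least $2^{-\mathrm{poly}}$. To see the latter, note that a smaller distance forces the rotations on each component to be nearly equal. The Gram matrices and $3\times3$ minors of the two components then agree exactly, being rationals of bounded size, and the distance is zero.

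## 5. Lower Bounds

### 5.1. Hard Templates

Let $B$ be a matrix over $\mathbb F_2$ with $k$ rows, at most three ones per row, and no zero column. For $b\in\mathbb F_2^k$, let $\operatorname{viol}(b)$ be the least number of equations of $B\xi=b$ violated by an assignment $\xi$. Let $N$ be a sufficiently large power of four.

All cycles below have $N$ edges and share one vertex $o$. Take one cycle for each variable. Give each equation enough private *pinned* cycles so that, together with those of its variables, it has exactly four. For each equation, take the grid $\{0,\dots,N\}^2$ and glue its four sides to these four cycles. Boundary edges of the grid have weight $N$, and its other edges have weight $1$. Weights add when edges are identified. The resulting template has at most $k(N+1)^2$ parts.

Let $U(\theta)$ be the rotation through $\theta$ about the third coordinate axis. We define a body $x^b$ with $3\times3$ parts. At position $1\le j<N$ on the first pinned cycle of equation $i$, the part is $N\,U(2\pi b_ij/N)$. At these positions on the other pinned cycles it is $NI$. All remaining parts are zero. Zero parts are only a convenience: replacing them by $\varepsilon I$ changes distances by at most $2\varepsilon\sqrt{3m}$.

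**Lemma 5.** *For all $b,b'\in\mathbb F_2^k$,*

$$\operatorname{viol}(b+b')\log N\ \lesssim\ d(x^b,x^{b'})^2\ \lesssim\ k+\operatorname{viol}(b+b')\log N.$$

The proof is in Supplement D. Each cycle stores a bit, namely the homotopy class of its loop of rotations. A violated equation forces a vortex in its grid.

### 5.2. Results for Descriptors

**Theorem 2.** *For every sufficiently large $m$ there is a template with $m$ parts with the following property. If a map $f$ from bodies to a Hilbert space satisfies*

$$\|f(x)-f(y)\|\le d(x,y)\le K\|f(x)-f(y)\|\quad\text{for all }x,y,$$

*then $K\gtrsim\sqrt{\log m}$.*

This covers every Mahalanobis metric on every choice of features, regardless of dimension or training procedure.

### 5.3. Results for Algorithms

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm solves the following problem with probability $2/3$. Given a template with $m$ parts, a query and two database bodies, return a body whose distance from the query is at most $\max\{1,c_0\sqrt{\log m}\}$ times the smaller distance.*

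Both theorems are proved in Supplement E. An estimate of $d$ would let us choose between two bodies. So, under the same assumption, Theorems 1 and 3 also show that the best polynomial-time approximation factor for the energy $d^2$ is $\Theta(\log m)$.

## 6. Conclusion

For registered bodies, the elastic distance (1) has a closed-form Euclidean descriptor with distortion $O(\sqrt{\log m})$, and with constant distortion on skeletons. For general couplings this is optimal among descriptors and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, among efficient retrieval algorithms. Our hard instances are not surface meshes, and the optimal distortion for planar coupling graphs remains open. We have not optimized the polynomial cost of the descriptor, or treated unknown correspondences and missing parts.

## References

[1] A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In *FOCS*, 2006.

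[2] A. Andoni, P. Indyk, and I. Razenshteyn. Approximate nearest neighbor search in high dimensions. arXiv:1806.09823, 2018.

[3] D. Anguelov, P. Srinivasan, D. Koller, S. Thrun, J. Rodgers, and J. Davis. SCAPE: shape completion and animation of people. *ACM Trans. Graph.*, 2005.

[4] H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.*, 1981.

[5] B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura, and B. Vose. Estimating the Euclidean distortion of an orbit space. Preprint, 2025.

[6] H. Derksen. Bi-Lipschitz quotient embedding for Euclidean group actions on data. Preprint, 2024.

[7] F. Dörfler and F. Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Trans. Circuits Syst. I*, 2013.

[8] R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

[9] S. Har-Peled, P. Indyk, and R. Motwani. Approximate nearest neighbor: towards removing the curse of dimensionality. *Theory of Computing*, 2012.

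[10] R. Hardt and F.-H. Lin. Mappings minimizing the $L^p$ norm of the gradient. *Comm. Pure Appl. Math.*, 1987.

[11] P. Harsha, S. Khot, E. Lee, and D. Thiruvenkatachari. Improved 3LIN hardness via linear label cover. In *APPROX/RANDOM*, 2019.

[12] R. L. Jerrard. Lower bounds for generalized Ginzburg–Landau functionals. *SIAM J. Math. Anal.*, 1999.

[13] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.

[14] Z. Levi and C. Gotsman. Smooth rotation enhanced as-rigid-as-possible mesh animation. *IEEE TVCG*, 2015.

[15] Y. Lipman, O. Sorkine, D. Levin, and D. Cohen-Or. Linear rotation-invariant coordinates for meshes. *ACM Trans. Graph.*, 2005.

[16] J. Matoušek. Extension of Lipschitz mappings on metric trees. *Comment. Math. Univ. Carolin.*, 1990.

[17] M. Reuter, F.-E. Wolter, and N. Peinecke. Laplace–Beltrami spectra as 'Shape-DNA' of surfaces and solids. *Comput. Aided Des.*, 2006.

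[18] E. Sandier. Lower bounds for the energy of unit vector fields and applications. *J. Funct. Anal.*, 1998.

[19] J. Saunderson, P. A. Parrilo, and A. S. Willsky. Semidefinite descriptions of the convex hull of rotation matrices. *SIAM J. Optim.*, 2015.

[20] A. L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Math. Systems Theory*, 1979.

[21] O. Sorkine and M. Alexa. As-rigid-as-possible surface modeling. In *SGP*, 2007.

[22] J. Wang, K. Ma, V. K. Singh, T. Huang, and T. Chen. BodyPrint: pose invariant 3D shape matching of human bodies. In *ICCV*, 2015.

[23] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.*, 1993.

[24] Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 2015.

## Supplemental Material

### A. Proof of Lemma 1

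**(a)** It suffices to treat one part. The map $X\mapsto|X|$ is $\sqrt2$-Lipschitz [4]. Since $\|\omega(X)\|=\sigma_3$, the map $\omega$ is continuous. At rank three, the derivative of its numerator has norm at most $3\sigma_1\sigma_2\|\dot X\|$. Singular values are $1$-Lipschitz, so

$$\|\dot\omega\|\le(3+\sigma_3/\sigma_1+\sigma_3/\sigma_2)\|\dot X\|\le5\|\dot X\|.$$

Along a segment, the rank is below three either everywhere or at finitely many points. Thus $\omega$ is $5$-Lipschitz. Both maps are rotation invariant, which gives the upper bound.

For the lower bound, let $O\in O(3)$ minimize $\delta=\|OX-Y\|$. By polar decomposition, the nuclear norm of $YX^T$ equals that of $|Y||X|$, which is at least $\operatorname{tr}(|Y||X|)$. Hence $\delta\le\||X|-|Y|\|$. If $\det O=1$, we are done. Otherwise $\omega(OX)=-\omega(X)$, so

$$2\sigma_3(X)\le\|\omega(X)-\omega(Y)\|+5\delta.$$

Composing $O$ with the reflection in the last left singular direction of $X$ gives $d_0(X,Y)\le\delta+2\sigma_3(X)$.

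**(b)** Truncation projects $X$ onto the operator-norm ball of radius $\sigma_2(X)$. This projection is $1$-Lipschitz in $X$ for a fixed radius, and $\sqrt3$-Lipschitz in the radius. It commutes with rotations.

**(c)** The blocks of $\mathcal Px$ are $\sqrt{G_{uv}}\,Q_{uv}$, where $Q_{uv}=[\|X_v\|X_u,\ \|X_u\|X_v]$. Also $\|\mathcal Px\|^2=2\|x\|^2$. So $\mathcal P$ is continuous everywhere. Generic segments avoid bodies with a zero part, so it suffices to bound the derivative where all $\mu_v>0$.

Put $f_v=\dot\mu_v/\mu_v$ and $F=\operatorname{diag}(f)$. Then $\sum_v\mu_vf_v^2\le4\|\dot x\|^2$. The identity $\dot G=-GMFG$ gives

$$\mu_u\mu_v\dot G_{uv}^2/G_{uv}=\mu_u(pFp)_{uv}^2/p_{uv}.$$

The matrices $K_t=\exp(-tM^{-1}L)$ are stochastic and preserve the measure $\mu$. Since $p=\int_0^\infty e^{-t}K_t\,dt$,

$$(pFp)_{uv}=\int_0^\infty\!\!\int_0^t\sum_z(tf_z)\,\frac{e^{-t}}t\,K_s(u,z)K_{t-s}(z,v)\,ds\,dt.$$

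The positive measure multiplying $tf_z$ has total mass $p_{uv}$. By Cauchy–Schwarz,

$$\frac{(pFp)_{uv}^2}{p_{uv}}\le\int_0^\infty te^{-t}\int_0^t(K_sF^2K_{t-s})_{uv}\,ds\,dt.$$

Multiply by $\mu_u$ and sum over $u,v$ to obtain

$$\sum_{u,v}\mu_u\mu_v\dot G_{uv}^2/G_{uv}\le2\sum_z\mu_zf_z^2\le8\|\dot x\|^2.$$

Since $\|Q_{uv}\|^2=2\mu_u\mu_v$, differentiating the factors $\sqrt{G_{uv}}$ contributes norm at most $2\|\dot x\|$. Next,

$$\|\dot Q_{uv}\|^2\le4\big(\mu_v\|\dot X_u\|^2+\mu_u\|\dot X_v\|^2\big).$$

As $G\mu=\mathbf1$, differentiating the factors $Q_{uv}$ contributes at most $\sqrt8\|\dot x\|$. The total is at most $5\|\dot x\|$.

Finally, $x$ and $Rx$ have the same weights $c$. Subtracting their blocks gives the formula for $H$, and Eq. (3) bounds it. ∎

### B. Proofs of Lemmas 2 and 3

**Common steps.** If $x=0$, then $d_*(x,y)=\|y\|$ and $d_0(\mathcal Px,\mathcal Py)=\sqrt2\|y\|$, so both lemmas hold. Assume $x\ne0$, and let $S\in SO(3)^V$ attain $\Delta=d_0(\mathcal Px,\mathcal Py)$.

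The first halves of the blocks of part $u$ contribute

$$\|X_u\|^2+\|Y_u\|^2-2\theta_u\langle S_uX_u,Y_u\rangle$$

to $\Delta^2$, where $0\le\theta_u\le1$ by Cauchy–Schwarz. This is a convex combination of $\|S_uX_u-Y_u\|^2$ and $\|X_u\|^2+\|Y_u\|^2$. It is therefore at least $\frac12\|S_uX_u-Y_u\|^2$. With Lemma 1(c), we get

$$\|Sx-y\|\le\sqrt2\Delta,\qquad H(x,S)\lesssim\Delta^2.\tag{8}$$

By Eq. (6), it remains to bound $d_*(x,Sx)$. From now on, only indices with $\mu_v>0$ matter. Write

$$S_v=R(s_v),\qquad A_v=A(\bar X_v,S_v\bar X_v),\qquad h_{uv}=\|(S_u-S_v)\bar X_v\|.$$

For any choice of $\rho_v\in\mathcal D$ at these indices, the field $p\rho$ takes values in $\mathcal D$ on all of $V$. Using it in the definition of $d_*$ and applying Eq. (3) gives

$$d_*(x,Sx)^2\le\sum_{u,v}c_{uv}\Big(\operatorname{tr}(A_v\rho_u)+2\|\rho_u-\rho_v\|^2\Big).\tag{9}$$

**Proof of Lemma 2.** Take $\rho_u=s_us_u^T$, so that $\operatorname{tr}(A_v\rho_u)=h_{uv}^2$. Balance gives $\sigma_2(\bar X_v)^2\ge1/3$. By Eqs. (2) and (5), $\|\rho_u-\rho_v\|\lesssim h_{uv}$. Now apply Eqs. (8) and (9). ∎

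**Proof of Lemma 3.** Let $z=\mathcal{TP}x$, with parts $Z_u$, and let $\tau\in\mathcal D^V$ attain $d_*(z,Sz)$. By Lemma 1(b) and Eq. (6),

$$d_*(z,Sz)\le d_*(\mathcal{TP}x,\mathcal{TP}y)+3\Delta.\tag{10}$$

Put $e_u=1-s_u^T\tau_us_u$. Then $\|\tau_u-s_us_u^T\|^2\le2e_u$. Equations (2) and (5) also give

$$4\sum_u\sigma_2(Z_u)^2e_u+4\mathcal E(\tau)\le d_*(z,Sz)^2.\tag{11}$$

*Step 1: correcting $\tau$.* For a singular positive semidefinite matrix $A$, let $\Pi$ be the positive part of $I-A$. Define a linear map on symmetric matrices by

$$\Psi_A(\tau)=\Pi\tau\Pi+\operatorname{tr}\big((I-\Pi^2)\tau\big)\frac{\Pi^2}{\operatorname{tr}\Pi^2}.$$

We have $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi^2\ge1$, and $\Pi$ is $1$-Lipschitz in $A$. Thus $\Psi_A$ maps $\mathcal D$ to itself, has operator norm $O(1)$, and satisfies $\|\Psi_A-\Psi_{A'}\|_{\rm op}\lesssim\|A-A'\|$. If $As=0$, then $\Psi_A$ fixes $ss^T$. We choose $\rho_u=\Psi_{A_u}(\tau_u)$.

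*Step 2: geometry of a pair.* Fix $u,v$ and put $\gamma_{uv}=\sigma_2([\bar X_u,\bar X_v])$. Let $C_u=\bar X_u\bar X_u^T$, define $C_v$ likewise, and let $a$ be a top unit eigenvector of $C_u$. We claim that

$$\|C_u-C_v\|\lesssim\gamma_{uv},\qquad1-a^TC_va\lesssim\gamma_{uv}^2.\tag{12}$$

For any $X$ of norm one and any unit vector $b$, we have $\|XX^T-bb^T\|\le3\|(I-bb^T)X\|$. Take $b$ to be a top left singular vector of $[\bar X_u,\bar X_v]$. The residuals $\|(I-bb^T)\bar X_u\|$ and $\|(I-bb^T)\bar X_v\|$ are at most $\sqrt2\gamma_{uv}$. So is $\|(I-aa^T)\bar X_u\|$, by the choice of $a$. Hence $C_u$, $C_v$, $aa^T$ and $bb^T$ are within $O(\gamma_{uv})$ of one another. Since $1-a^TC_va=\|(I-aa^T)\bar X_v\|^2$, the claim follows.

*Step 3: the terms of Eq. (9).* Let $A'=A(\bar X_v,S_u\bar X_v)$. The definition of $A$ gives $\|A'-A_v\|\lesssim h_{uv}$. In the orthonormal basis $s_u,s_u\mathbf i,s_u\mathbf j,s_u\mathbf k$, the identity $q\xi-\xi q=2\operatorname{Im}(q)\times\xi$ gives

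$$A_u=0\oplus4(I-C_u),\qquad A'=0\oplus4(I-C_v).$$

Both $\Psi_{A_u}$ and $\Psi_{A'}$ fix $s_us_u^T$. Therefore

$$\rho_u-\rho_v=(\Psi_{A_u}-\Psi_{A'})(\tau_u-s_us_u^T)+(\Psi_{A'}-\Psi_{A_v})(\tau_u)+\Psi_{A_v}(\tau_u-\tau_v).$$

By Eq. (12),

$$\|\rho_u-\rho_v\|^2\lesssim\gamma_{uv}^2e_u+h_{uv}^2+\|\tau_u-\tau_v\|^2.\tag{13}$$

The two smaller eigenvalues of $C_u$ are at most $1/2$, so the corresponding eigenvalues of $A_u$ are at least $2$. Hence the range of $\rho_u$ lies in the span of $s_u$ and $s_ua$. Moreover, $s_u^T\rho_us_u\ge s_u^T\tau_us_u$. It follows that

$$\operatorname{tr}(A'\rho_u)=4(1-a^TC_va)(1-s_u^T\rho_us_u)\lesssim\gamma_{uv}^2e_u.$$

By Minkowski's inequality, as in Eq. (6),

$$\operatorname{tr}(A_v\rho_u)\lesssim\gamma_{uv}^2e_u+h_{uv}^2.\tag{14}$$

*Step 4: summation.* Project $(\mathcal Px)_u$ away from its top left singular vector. The residual has squared norm at most $2\sigma_2(Z_u)^2$. Its block $v$ has squared norm at least $c_{uv}\gamma_{uv}^2$, because only a matrix of rank at most one was removed from that block. Thus $\sum_vc_{uv}\gamma_{uv}^2\le2\sigma_2(Z_u)^2$.

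Insert Eqs. (13) and (14) into Eq. (9), and use Eqs. (3) and (11). This gives

$$d_*(x,Sx)^2\lesssim H(x,S)+d_*(z,Sz)^2.$$

Equations (8) and (10) finish the proof. ∎

### C. Proof of Lemma 4

Let $\rho$ attain $d_*(x,y)$. We choose unit quaternions with $q_vq_v^T\preceq64\rho_v$. This increases each mismatch term by a factor of at most $64$, so only the coupling energy needs further attention.

**Trees.** Root the tree and give each edge $uv$ the length $\|\rho_u-\rho_v\|$. Contract edges of length zero and extend $\rho$ linearly along the others. Call a point a *checkpoint* if its depth is a multiple of $1/16$.

We define a unit vector field $b$, starting with a top eigenvector of $\rho$ at the root. At each checkpoint $a$, choose a top unit eigenvector $e$ of $\rho(a)$ with $\langle e,b(a)\rangle\ge0$. Over the next $1/16$ of depth, on all branches, move $b$ from $b(a)$ to $e$ along the great circle at constant speed. The field $b$ is $8\pi$-Lipschitz.

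Top eigenvalues are at least $1/4$, so $\|\rho(a)b(a)\|\ge3/16$ at every checkpoint. The quantity $\|\rho(a)b\|$ does not decrease as $b$ moves toward $e$. Hence $\|\rho b\|\ge1/8$ everywhere. The field $q=\rho b/\|\rho b\|$ is therefore $O(1)$-Lipschitz, and $qq^T\preceq64\rho^2\preceq64\rho$. Its coupling energy is $O(\mathcal E(\rho))$.

**General graphs.** Draw one symmetric matrix $W$ uniformly from $\{I\preceq W\preceq2I\}$. For $\varrho\in\mathcal D$, let $\nu_1\ge\nu_2$ be the two largest eigenvalues of $W^{1/2}\varrho W^{1/2}$, and put $g(\varrho)=\nu_1-\nu_2$. Take a top unit eigenvector $e$, and let $q(\varrho)$ be the normalization of $W^{-1/2}e$. Since $\nu_1\ge1/4$, we have $qq^T\preceq8\varrho$. Set $R_v=R(q(\rho_v))$.

By the Davis–Kahan theorem in the form of [24], a symmetric perturbation $E$ turns a top eigenvector through an angle whose sine is at most $2\|E\|/g$. As $W$ is well conditioned,

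$$\|R_u-R_v\|\lesssim\|\rho_u-\rho_v\|/g(\rho_u).\tag{15}$$

We claim that, uniformly in $\varrho\in\mathcal D$,

$$\Pr[g(\varrho)<t]\lesssim t^2\qquad(0<t\le1/8).\tag{16}$$

Suppose first that $\varrho$ is invertible. The matrix $J=\varrho^{1/2}W\varrho^{1/2}$ has the same eigenvalues $\nu_i$. If $g<t$, then $\nu_2\ge1/8$. For a second unit eigenvector $e_2$ of $J$, the vector

$$b=\varrho^{-1/2}e_2=W\varrho^{1/2}e_2/\nu_2$$

has norm at most $16$. Replacing $W$ by $W+gbb^T$ gives $J$ a repeated eigenvalue. So $W$ is within $256t$ of the set on which the discriminant of $J$ vanishes.

This set is defined by a polynomial of degree $12$ on $\mathbb R^{10}$. It has codimension two, being an invertible linear image of the set of symmetric matrices with a repeated eigenvalue. Wongkew's theorem [23] states that, within a fixed ball, the $t$-neighborhood of a real variety of codimension two has volume $O(t^2)$. The constant depends only on the degree, the ambient dimension and the ball. This proves Eq. (16) for invertible $\varrho$. Continuity of $g$ and Fatou's lemma extend it to all $\varrho$.

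Integrating Eq. (16) gives $\mathbb E[g^{-2}\mathbf1_{g\ge t}]\lesssim\log(1/t)$. Call $u$ *bad* if $g(\rho_u)<t$. By Eq. (15), the edges without a bad endpoint have expected total energy $O(\log(1/t))\,\mathcal E(\rho)$. We use this with two choices of $t$.

First, let $t$ be a small constant times $m^{-1/2}$. With probability at least $1/2$ there is no bad vertex. Conditioning on this event gives $d^2\lesssim\log(2+m)\,d_*^2$.

Second, suppose $\Lambda=\Lambda(x)<\infty$, and let $t=1/(8\sqrt{1+\Lambda})$. If $u$ can be bad, the second eigenvalue of $\rho_u$ is at least $\nu_2/2\ge1/16$. The top two eigenvectors of $\rho_u$ give rotations $R',R''$ with $\|R'-R''\|^2=8$. By Eq. (2),

$$\operatorname{tr}(A(X_u,Y_u)\rho_u)\ge\tfrac1{32}\|(R'-R'')X_u\|^2\ge\tfrac18\sigma_2(X_u)^2.$$

The edges at $u$ cost at most $8\Lambda\sigma_2(X_u)^2$, and $u$ is bad with probability $O(t^2)$. Edges with a bad endpoint thus have expected total energy $O(d_*^2)$. Hence $d^2\lesssim\log(2+\Lambda)\,d_*^2$. ∎

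### D. Proof of Lemma 5

On a pinned cycle, the mismatch at position $1\le j<N$ is $N^2\|R_v-U(2\pi\beta j/N)\|^2$. Here $\beta=b_i'-b_i\in\{-1,0,1\}$ on the first pinned cycle of equation $i$, and $\beta=0$ on the others. Write $\mathcal E=\sum_i\mathcal E_i$, where $\mathcal E_i$ is the energy of grid $i$.

**Upper bound.** Take an optimal assignment $\xi$ for the right-hand side $b+b'$. Use the rotations $U(2\pi\xi_lj/N)$ on the cycle of variable $l$, and match all pinned parts exactly. The boundary edges of each grid then cost $O(1)$.

For a satisfied equation, the boundary loop makes an even number of full turns. Since $\pi_1(SO(3))=\mathbb Z/2$, the loop has a Lipschitz extension to the unit square. Only finitely many loops occur, so the Lipschitz constant is absolute. Sampling the extension on the grid costs $O(1)$.

For a violated equation, extend the boundary values constantly along rays from the center. An edge at distance $j$ from the center costs $O((1+j)^{-2})$, for a total of $O(\log N)$.

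**Parity.** For the lower bound, fix any rotation field $R$ and quaternion lifts $s_v$. Give the edge $uv$ the length $\ell_{uv}=\|R_u-R_v\|$. The *parity* of a walk is the number of its edges with $\langle s_u,s_v\rangle<0$, modulo two. For a closed walk on which none of these inner products vanishes, parity does not depend on the lifts.

A closed walk of length below $1$ is even. Indeed, by Eq. (5) we can choose all its lifts within $21^\circ$ of the first one.

**Claim.** *If the boundary of grid $i$ is odd, then $\mathcal E_i\gtrsim\log N$.*

We may assume $\mathcal E_i\le\log N$. For $t\in\{2,4,\dots,\sqrt N\}$, divide the grid into cells of side $t$. The *box* of a cell is its union with its at most eight neighbors. We show that some box has total edge length at least $t/8$.

Suppose not. By averaging, each cell has a row and a column whose lengths within its box are below $1/8$. For a cell on the boundary, we may use the boundary line as its row or column, and for a corner cell we use both. This is allowed because $3t$ boundary edges have total length at most $\sqrt{3t\mathcal E_i/N}<1/8$. Mark the intersection of the chosen row and column in each cell.

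Join the marks of each pair of side-adjacent cells by following the row of one and then the column of the other. This path has length below $1/4$. Every $2\times2$ block of cells therefore gives an even closed walk. Modulo two, these walks sum to the boundary of the grid, which is a contradiction.

For each $t$, let $\mathcal B_t$ be the edge set of a box with total length at least $t/8$. Put $\psi=\sum_t\mathbf1_{\mathcal B_t}/t$. Then $\langle\psi,\ell\rangle\gtrsim\log N$, while

$$\|\psi\|^2\lesssim\sum_{t,t'}\frac{\min(t,t')^2}{tt'}\lesssim\log N.$$

Cauchy–Schwarz gives $\mathcal E_i\ge\|\ell\|^2\gtrsim\log N$, where $\ell$ is restricted to grid $i$. This proves the claim.

**Lower bound.** Assign to each variable the parity of its cycle. Consider an equation $i$ that this assignment violates. If $\mathcal E_i>\log N$, the equation already costs $\log N$. If one of its pinned rotations is more than $1/4$ from its target, it costs at least $N^2/16$.

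Otherwise, every rotation on its pinned cycles is within $1/2$ of its target. This includes $o$, since boundary edges have length at most $\sqrt{\log N/N}$. Along such a cycle, choose the lift nearest to $\cos(\pi\beta j/N)+\mathbf k\sin(\pi\beta j/N)$ for $j=0,\dots,N$. Consecutive lifts have positive inner product, and the last is $(-1)^\beta$ times the first. So the cycle has parity $\beta$ modulo two.

Because the equation is violated, the boundary of its grid is then odd, and the claim applies. In all cases the equation costs $\Omega(\log N)$. Different equations use disjoint terms of the objective, and at least $\operatorname{viol}(b+b')$ equations are violated. ∎

### E. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** By Gallager's theorem [8], there is $\delta>0$ such that, for every large multiple $k$ of six, some $k\times(k/2)$ matrix $B$ over $\mathbb F_2$ has the following properties. It has three ones per row and six per column, and every nonzero vector of $\ker B^T$ has weight at least $\delta k$.

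Take $k=6\lceil\log N\rceil$, with $N$ the largest power of four for which $k(N+1)^2\le m$. Add isolated zero parts to the template of Section 5.1 until it has $m$ parts.

We follow the Fourier argument of [13]. Put $F(b)=f(x^b)$. By Parseval's identity,

$$Q(a):=\mathbb E_b\|F(b)-F(b+a)\|^2=4\sum_{\chi:\ \chi\cdot a=1}\|\widehat F(\chi)\|^2.$$

If $\chi\notin\ker B^T$, then $\chi\cdot a=1$ for half of all $a\in\operatorname{Im}B$. If $0\ne\chi\in\ker B^T$, then $\chi\cdot e_i=1$ for at least $\delta k$ standard basis vectors $e_i$. Hence

$$\mathbb E_{a\in\mathbb F_2^k}Q(a)\le\mathbb E_{a\in\operatorname{Im}B}Q(a)+\frac1{2\delta}\mathbb E_iQ(e_i)\lesssim k+\log N\lesssim k,$$

where the second inequality uses Lemma 5.

On the other hand, $|\operatorname{Im}B|\le2^{k/2}$, and a Hamming ball of radius $k/20$ has at most $2^{0.3k}$ points. Thus $\operatorname{viol}(a)\ge k/20$ for at least half of all $a$. Lemma 5 now gives $K^2\,\mathbb E_aQ(a)\gtrsim k\log N$. Therefore $K^2\gtrsim\log N\gtrsim\log m$. ∎

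**Proof of Theorem 3.** We use the following consequence of the reduction of Harsha, Khot, Lee and Thiruvenkatachari [11]. A SAT formula of size $r$ can be mapped, in randomized polynomial time, to a system of equations over $\mathbb F_2$ with at most three variables each, so that with probability at least $2/3$:

- a satisfiable formula gives a *good* system, in which some assignment violates at most a $1/\log r$ fraction of the equations;
- an unsatisfiable formula gives a *bad* system, in which every assignment violates at least a third.

Suppose the algorithm in the theorem exists. We first use it to compare two such systems, with right-hand sides $b$ and $b'$. Repeat equations so that both have the same number $k$. Let $N$ be the least power of four above $r$, and take the disjoint union of their templates. It has $m=r^{O(1)}$ parts. Use the query $(x^0,x^0)$ and the database bodies $(x^b,x^0)$ and $(x^0,x^{b'})$. Round all entries to rationals, changing the distances by at most $1$.

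By Lemma 5, a good system gives distance $O(\sqrt k)$, and a bad system gives distance $\Omega(\sqrt{k\log m})$. If $c_0$ is small enough and $r$ is large, the algorithm must therefore select a good system over a bad one. Majority voting makes its error probability negligible.

Next, given two formulas of size $r$, exactly one of which is satisfiable, we can select the satisfiable one. Run the reduction $T$ times on each, for a large constant $T$, and compare all $T^2$ pairs. With probability at least $0.9$, the satisfiable side has more than $T/2$ systems that all beat a common set of more than $T/2$ systems on the other side. The two sides cannot both have this property, so it identifies the satisfiable formula. Repetition again makes the error negligible.

Finally we use self-reduction, as in Selman's argument [20]. Given a formula, set its first variable both ways, pad both results to size $r$, and keep the selected one. With high probability this preserves satisfiability. Repeat for every variable and check the resulting assignment. This decides SAT in randomized polynomial time, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
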